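# VARIATIONAL PRINCIPLES FOR MONOTONE VARIATIONAL INEQUALITIES WITHOUT WEAK COMPACTNESS: THE UNIFORMLY CONTINUOUS CASE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask on which closed, convex and bounded sets $Y$ every uniformly continuous monotone variational inequality has approximate solutions. Suppose that the dual unit ball of the ambient Banach space embeds uniformly into a reflexive space, as it does for all $C^*$-algebras and all Banach lattices without a complemented copy of $\ell_1$. We prove that all non-empty closed convex subsets of $Y$ have this property if and only if $Y$ contains no $\ell_1$-sequence. The unit balls of these algebras and lattices have the property too. Consequently, every monotone operator on such an algebra or lattice which is uniformly continuous on bounded sets is of Gossez type (D).

On sets with this property we obtain a parametric principle of Borwein–Preiss type for uniformly continuous monotone operators that are norm continuous in the parameter. Under the same embedding assumption, and for metrizable parameter spaces, weak\*-continuity in the parameter suffices exactly when $Y$ is a limited set.

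The main tool is a theorem on extending uniformly continuous mappings with values in a reflexive space to the limits of weakly Cauchy sequences.

2020 *Mathematics Subject Classification*: 49J40, 47H05, 46B80.

*Key words:* variational inequalities, monotone operators, variational principles, limited sets, operators of type (D), uniform embeddings.

**1. Preliminaries.** The Borwein–Preiss principle [5] and its parametric versions [9], [23] produce minimizers without any compactness. Georgiev [10] formulated an analogue for monotone variational inequalities, but on weakly compact sets, where each individual inequality is already solvable. He asked whether a non-gradient operator can have approximate solutions on a set which is not weakly compact. We consider a question about the set instead: on which sets do *all* uniformly continuous monotone operators have them?

Throughout, $E$ is a real Banach space with closed unit ball $B_E$, and $Y\subset E$ is non-empty, closed, convex and bounded, with diameter $D$. Complex spaces are regarded as real ones. An operator $A:Y\to E^*$ is *monotone* if $\langle Ay-Az,y-z\rangle\ge0$ for $y,z\in Y$. Continuity refers to the norms unless stated otherwise. Recall that a uniformly continuous mapping from a bounded convex set to a normed space is bounded.

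For a convex function $h:Y\to\mathbb R$ define the *Minty gap* and the *Stampacchia gap*:

$$M_{A,h}(z)=\sup_{y\in Y}\big[\langle Ay,z-y\rangle+h(z)-h(y)\big],\qquad S_{A,h}(z)=\sup_{y\in Y}\big[\langle Az,z-y\rangle+h(z)-h(y)\big].$$

We omit $h$ when $h=0$. The function $M_{A,h}$ is convex. If $A$ is monotone with modulus of continuity $\omega$, then

$$0\le M_{A,h}(z)\le S_{A,h}(z)\le t^{-1}M_{A,h}(z)+D\,\omega(tD),\qquad 0<t\le1. \tag{1}$$

The last inequality follows by testing $M_{A,h}(z)$ at $z+t(y-z)$.

We say that $Y$ has *property* (P) if every uniformly continuous monotone $A:Y\to E^*$ satisfies

$$\inf_Y M_A=\inf_Y S_A=0. \tag{2}$$

Weakly compact convex sets have (P), by the classical existence theorem [14, Ch. III].

We say that $E$ satisfies *condition* (K) if $B_{E^*}$ embeds uniformly into a reflexive space, that is, by an injection which is uniformly continuous together with its inverse. Such embeddings were studied by Kalton [13]. Two classes of examples will be used.

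- *$C^*$-algebras.* The dual is a non-commutative $L_1$-space, whose ball is uniformly homeomorphic to a Hilbert ball [20].
- *Banach lattices without a complemented copy of $\ell_1$*, such as $c_0$, $C(K)$, $\ell_\infty$ and $L_\infty$. Here $E^*$ is a KB-space, so its order intervals are weakly compact [16, §2.4]. As in [13], consider the 2-convexification of $E^*$ [15, §1.d]. It is a 2-convex KB-space, so it has no sublattice isomorphic to $c_0$ or $\ell_1$, and is therefore reflexive. The signed square root is a uniform homeomorphism between the two unit balls. This follows from the lattice Cauchy–Schwarz inequality and the scalar inequalities $(s^{1/2}-t^{1/2})^2\le2|s-t|$ and $|s-t|\le|s^{1/2}-t^{1/2}|(|s|^{1/2}+|t|^{1/2})$.

An *$\ell_1$-sequence* is a sequence equivalent to the unit vector basis of $\ell_1$. By Rosenthal's theorem [21], a bounded set contains none exactly when each of its sequences has a weakly Cauchy subsequence. A bounded set is *limited* if every weak\*-null sequence in $E^*$ tends to zero uniformly on it. Limited sets contain no $\ell_1$-sequence [6].

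Outside weak compactness, (2) is classical for gradients, and it is closely tied to Gossez's operators of type (D) [11]. The nearest earlier result we know is due to Bauschke and Borwein [2]. It implies that continuous *linear* monotone operators on $C^*$-algebras, and on the lattices above, are of type (D). For general maximal monotone operators this fails already on $c_0$ [7], [4], where even the sum theorem fails [24].

Our main result, Theorem 5, gives (P) for sets without $\ell_1$-sequences in spaces with (K), and for the unit balls of the two classes above. It extends the linear result of [2] on these classes to operators that are uniformly continuous on bounded sets (Corollary 12). Theorem 9 is the resulting parametric principle. Theorem 10 determines, in spaces with (K), when the weak\*-continuity in the parameter assumed in [10] is enough. It also shows that Lemma 1 and Theorem 2 of [10] need an additional hypothesis. Section 6 shows that the assumptions of Theorem 5 cannot simply be dropped.

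The tool is Theorem 3. Its proof combines Kalton's interlacing argument [13] with a version of Pták's lemma [19] built from repeated averages, in the spirit of [1]. Repeated averages were used for a metric description of reflexivity in [17].

**2. Extension of uniformly continuous mappings to weakly Cauchy limits.** A *scheme starting at* $m\ge0$ is a rule of the following kind. It announces a weight $w_1>0$ and is then told an integer $n_1>n_0:=m$. It announces $w_2>0$ and is told $n_2>n_1$, and so on. Thus $w_i$ depends only on $n_1,\dots,n_{i-1}$. Whatever it is told, it must reach $w_1+\dots+w_k=1$ for some finite $k$, and it stops after being told $n_k$.

The sequence $s=(n_1,\dots,n_k)$ is then called a *run*, and its initial segments are *partial runs*. We write $I_i=(n_{i-1},n_i]$. All intervals in this notation are intervals of integers.

**Lemma 1.** *Let $K$ be a compact space. To each finite interval $I\subset\mathbb N$ assign a closed set $K_I\subset K$, so that $K_I\subset K_J$ for $I\subset J$, and $\bigcap_jK_{J_j}=\emptyset$ for every infinite sequence of intervals $J_1<J_2<\cdots$. Then for every $\varepsilon>0$ there is a scheme starting at $0$ such that, for every run and every $f\in K$,*

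$$\sum\{w_i: f\in K_{I_i}\}\le\varepsilon. \tag{3}$$

Proof. For closed $L\subset K$, call $(L,m)$ *good* if for every $\varepsilon>0$ some scheme starting at $m$ satisfies (3) for all runs and all $f\in L$. Clearly $(\emptyset,m)$ is good.

We claim that $(L,m)$ is good whenever $(L\cap K_{(m,n]},n)$ is good for all $n>m$. Take an integer $r\ge2/\varepsilon$ and form a scheme of $r$ rounds, each of total weight $1/r$. The first round is a single step. If a round ends with the number $n$, the next one follows a scheme for $(L\cap K_{(m,n]},n)$ and $\varepsilon/2$, with its weights divided by $r$.

Fix a run and $f\in L$. The first round containing a step with $f\in K_{I_i}$ contributes at most $1/r$ to (3). Every later round starts at some $n$ with $f\in L\cap K_{(m,n]}$, so it contributes at most $\varepsilon/(2r)$. This proves the claim.

If $(K,0)$ were not good, the claim would give $0=n_0<n_1<\cdots$ such that no pair $\big(\bigcap_{j\le k}K_{(n_{j-1},n_j]},\,n_k\big)$ is good. These intersections would all be non-empty. By compactness, this contradicts the assumption. $\square$

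From now on schemes start at $0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The partial runs of a scheme $\sigma$ form a tree without infinite branches. Hence a function $\Phi$ from the runs to a compact Hausdorff space extends to all partial runs by the recursion

$$\Phi(s)=\lim_{n\to\mathcal U}\Phi(s,n)\qquad(s\text{ not a run}).$$

Put $\mathbb E_\sigma\Phi=\Phi(\emptyset)$. For bounded functions with values in a reflexive space we use the weak topology. Induction over the tree then gives $\|\mathbb E_\sigma\Phi\|\le\mathbb E_\sigma\|\Phi\|$.

If $\Phi$ is real and bounded, there are runs with arbitrarily large $n_1$ and with $\Phi(s)<\mathbb E_\sigma\Phi+\eta$, for any $\eta>0$. Indeed, choose the $j$-th number so that it changes $\Phi$ by less than $\eta2^{-j}$.

Let $C$ be a convex subset of a Banach space $Z$, of finite diameter $d$. Let $F$ be a uniformly continuous mapping from $C$ to a reflexive space $R$, with modulus $\omega$. For a sequence $x=(x_n)$ in $C$ and a run $s$ of $\sigma$, put

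$$x_s=\sum_iw_ix_{n_i},\qquad a_\sigma(x)=\mathbb E_\sigma F(x_s).$$

A scheme is *$(\delta,\varepsilon)$-adapted* to a pair of sequences $(x,y)$ if it satisfies (3) for $K=B_{Z^*}$ with the weak\* topology and

$$K_I=\{f\in B_{Z^*}:\ |f(x_p-y_q)|\ge\delta\text{ for some }p,q\in I\}. \tag{4}$$

**Lemma 2.** *If $\sigma$ and $\tau$ are both $(\delta,\varepsilon)$-adapted to $(x,y)$, then*

$$\|a_\sigma(x)-a_\tau(y)\|\le\mathbb E_\sigma\|F(x_s)-a_\tau(y)\|\le\omega(\delta+2\varepsilon d).$$

Proof. Only the second inequality needs proof. Put $b=a_\tau(y)$. For a run $s$ of $\sigma$, let $\nu(s)=\|F(x_s)-b\|$ and choose $g(s)\in B_{R^*}$ with $\langle g(s),F(x_s)-b\rangle=\nu(s)$. For a run $t$ of $\tau$, let $V(t)=F(y_t)-b$. Extend $\nu,g,V$ to partial runs, so that $V(\emptyset)=0$.

Fix $\eta>0$. We build a run of each scheme simultaneously. The *deadline* of an unfinished scheme is the sum of all weights it has announced, including the pending one. At step $j$, take an unfinished scheme with the least deadline and tell it a number larger than all numbers used so far. Choose this number so that both $\nu(s)$ and $\langle g(s),V(t)\rangle$ change by less than $\eta2^{-j}$. This is possible because only one of $s,t$ changes.

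The process ends with runs $s=(n_i)$ and $t=(m_j)$ for which $|\langle g(s),V(t)\rangle|<\eta$ and $\mathbb E_\sigma\nu<\nu(s)+\eta$. Hence

$$\mathbb E_\sigma\nu<\langle g(s),F(x_s)-F(y_t)\rangle+2\eta\le\omega(\|x_s-y_t\|)+2\eta. \tag{5}$$

Let $\alpha_i$ and $\beta_j$ be the partial sums of the weights of $s$ and $t$. By construction, $\alpha_i<\beta_j$ implies $n_i<m_j$, and $\beta_j<\alpha_i$ implies $m_j<n_i$. For $\theta\in(0,1]$ define $i=i(\theta)$ and $j=j(\theta)$ by $\theta\in(\alpha_{i-1},\alpha_i]\cap(\beta_{j-1},\beta_j]$. Then

$$x_s-y_t=\int_0^1\big(x_{n_{i(\theta)}}-y_{m_{j(\theta)}}\big)\,d\theta .$$

Since $n_{i-1}<m_j$ and $m_{j-1}<n_i$, one of the intervals $(n_{i-1},n_i]$ and $(m_{j-1},m_j]$ contains both $n_i$ and $m_j$. So for each $f\in B_{Z^*}$, (3) gives $|f(x_{n_i}-y_{m_j})|<\delta$ outside a set of $\theta$ of measure at most $2\varepsilon$. Therefore $\|x_s-y_t\|\le\delta+2\varepsilon d$. Insert this in (5) and let $\eta\to0$. $\square$

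Denote by $C'\subset Z^{**}$ the set of weak\* limits of weakly Cauchy sequences from $C$. It is convex and bounded, and it contains $C$.

**Theorem 3.** *Let $C$ be a bounded convex subset of a Banach space. Let $W$ be a complete metric space which embeds uniformly into a reflexive space. Then every uniformly continuous $F:C\to W$ has a uniformly continuous extension $F':C'\to W$ with the following property: for each $z\in C'$ there are $u_k\in C$ such that $u_k\to z$ weak\* and $F(u_k)\to F'(z)$.*

Proof. The image of $W$ under a uniform embedding is complete, hence closed. So we may assume that $W=R$ is reflexive.

For each $z\in C'$ fix a sequence $x^z$ in $C$ converging weak\* to $z$, constant if $z\in C$. If $\|z-z'\|<\delta$, the sets (4) for the pair $(x^z,x^{z'})$ satisfy the assumptions of Lemma 1. So do unions of finitely many such families. Thus a single scheme can be adapted to finitely many such pairs at once.

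Put $\omega_k=\omega((1+2d)/k)$. Given $z$, choose schemes $\sigma_k$ which are $(1/k,1/k)$-adapted to $(x^z,x^z)$. For $l\ge k$ the scheme $\sigma_l$ is also $(1/k,1/k)$-adapted. By Lemma 2, the sequence $a_{\sigma_k}(x^z)$ is norm Cauchy. Call its limit $F'(z)$. Clearly $F'=F$ on $C$. Lemma 2 also gives

$$\|a_\sigma(x^z)-F'(z)\|\le\omega_k \tag{6}$$

for every $\sigma$ that is $(1/k,1/k)$-adapted to $(x^z,x^z)$.

Let $\|z-z'\|<\delta$. Choose $\sigma$ which is $(1/k,1/k)$-adapted to $(x^z,x^z)$ and to $(x^{z'},x^{z'})$, and $(\delta,1/k)$-adapted to $(x^z,x^{z'})$. By (6) and Lemma 2,

$$\|F'(z)-F'(z')\|\le2\omega_k+\omega(\delta+2d/k).$$

Letting $k\to\infty$ gives the bound $\omega(2\delta)$, so $F'$ is uniformly continuous.

Finally, Lemma 2 and (6) provide a run $s$ of $\sigma_k$ with $n_1>k$ and $\|F(x^z_s)-F'(z)\|<2\omega_k+1/k$. Put $u_k=x_s^z$. This is a convex combination of terms of $x^z$ with indices above $k$, so $u_k\to z$ weak\*. $\square$

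**3. Main result.** We shall apply Theorem 3 twice. For a bounded convex $C\subset E$ put $C''=(C')'\subset E^{****}$. The elements of $C''$ act on $E^*$ through the canonical embedding $E^*\subset E^{***}$.

We consider three situations:

(a) $E$ satisfies (K) and $Y$ contains no $\ell_1$-sequence;

(b) $E$ is a Banach lattice without a complemented copy of $\ell_1$, and $Y$ is solid, that is, $|x|\le|y|$ and $y\in Y$ imply $x\in Y$;

(c) $E$ is a $C^*$-algebra and $Y=B_E$.

Condition (K) holds in all three. The next lemma says that $Y''$ is large enough to replace a compactification of $Y$. In case (c) we use resolvents in the manner of Pedersen's up-down theorem [18, §2.4].

**Lemma 4.** *In each of the cases* (a)–(c) *there is a countable family of continuous mappings $P_{m,k}:Y^k\to Y$ with the following property. Let $C\subset Y$ be convex and stable under these mappings. Let $(x_n)$ be a sequence in $C$ and $(f_j)$ a sequence in $E^*$. Then some $z\in C''$ satisfies*

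$$\langle f_j,z\rangle\le\limsup_n\langle f_j,x_n\rangle\qquad\text{for all }j. \tag{7}$$

Proof. In case (a) no mappings are needed: take the limit of a weakly Cauchy subsequence.

In the other cases we may assume $\|f_j\|\le1$. We first define a seminorm $\rho$ for which every $f_j$ is continuous.

In case (b), put $\varphi=\sum_j2^{-j}|f_j|$ and $\rho(x)=\varphi(|x|)$. In case (c), polar decomposition [18, §3.6] gives positive functionals $\varphi_j$ of norm at most one with $|f_j(x)|^2\le\varphi_j(x^*x)$. Put $\varphi=\sum_j2^{-j}\varphi_j$ and $\rho(x)=\varphi(x^*x)^{1/2}$.

The canonical map from $E$ to the Banach space associated with $\rho$ is weakly compact. In case (b) this holds because its adjoint maps the unit ball onto the weakly compact interval $[-\varphi,\varphi]$. In case (c) the target is a Hilbert space.

By Mazur's theorem we may replace each $x_n$ by a convex combination of terms with indices at least $n$, so that

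$$\rho(d_n)\le4^{-n},\qquad d_n:=x_{n+1}-x_n.$$

This does not increase the right side of (7), which is now a limit. We shall define $u_{m,k}=P_{m,k}(x_1,\dots,x_k)\in C$ for $m\le k$ so that:

1. for each $m$, the sequence $(u_{m,k})_k$ is weakly Cauchy, with limit $y_m\in C'$;
2. the sequence $(y_m)$ is weakly Cauchy in $E^{**}$;
3. $\lim_m\limsup_k\rho(u_{m,k}-x_k)=0$.

The limit $z\in C''$ of $(y_m)$ then satisfies (7). We use the fact that bounded monotone sequences in a Banach lattice, or in the self-adjoint part of a $C^*$-algebra, are weakly Cauchy.

*Case* (b). Put

$$u_{m,k}=\bigwedge_{n=m}^kx_n^+-\bigwedge_{n=m}^kx_n^-.$$

Then $|u_{m,k}|\le|x_k|$, so this formula maps $Y^k$ to $Y$. Both infima decrease in $k$, and their weak\* limits are bounded and increase in $m$. This gives 1 and 2. Also $|u_{m,k}-x_k|\le2\sum_{n=m}^{k-1}|d_n|$, which gives 3.

*Case* (c). Working in the von Neumann algebra $E^{**}$, put

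$$b_k=\sum_{n<k}4^nd_n^*d_n,\qquad r_{m,k}=(1+b_k/m)^{-1},\qquad u_{m,k}=x_kr_{m,k}\in B_E.$$

The positive contractions $r_{m,k}$ decrease in $k$ to a weak\* limit $r_m$, and $r_m$ increases in $m$. For $n<k$ we have

$$\|d_nr_{m,k}\|^2\le4^{-n}\|r_{m,k}b_kr_{m,k}\|\le4^{-n}m.$$

Therefore

$$\|(x_l-x_n)r_{m,k}\|\le2^{1-n}\sqrt m\qquad(n\le l\le k).$$

Let $x\in E^{**}$ be a weak\* cluster point of $(x_n)$. Taking weak\* limits, first in $k$ and then along a subnet in $l$, gives $\|(x-x_n)r_m\|\le2^{1-n}\sqrt m$. Now

$$u_{m,k}-xr_m=(x_k-x_n)r_{m,k}+x_n(r_{m,k}-r_m)+(x_n-x)r_m.$$

Let $k\to\infty$ and then $n\to\infty$. This shows that $u_{m,k}\to y_m:=xr_m$ weak\*, which is 1. The sequence $(r_m)$ is weakly Cauchy in $E^{**}$, hence so is $(xr_m)$, which is 2. Finally,

$$\rho(u_{m,k}-x_k)^2\le\varphi\big((1-r_{m,k})^2\big)\le\varphi(b_k)/m\le1/m,$$

which gives 3. $\square$

**Theorem 5.** *In each of the cases* (a)–(c)*, every uniformly continuous monotone operator $A:Y\to E^*$ satisfies* (2)*. That is, $Y$ has property* (P).

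Proof. Suppose that $\inf_YS_A>\gamma>0$. For each $z\in Y$ choose $y(z)\in Y$ with $\langle Az,z-y(z)\rangle>\gamma$.

Let $Q=\{q_1,q_2,\dots\}\subset Y$ be a non-empty countable set stable under $z\mapsto y(z)$, under taking midpoints, and under the mappings of Lemma 4. Its closure $C$ is convex and stable under the latter mappings. By continuity,

$$\sup_{y\in C}\langle Au,u-y\rangle\ge\gamma\qquad\text{for all }u\in C. \tag{8}$$

By the finite-dimensional existence theorem [14, Ch. I], there is $x_n\in\operatorname{co}\{q_1,\dots,q_n\}$ with $\langle Ax_n,x_n-q_j\rangle\le0$ for $j\le n$. Monotonicity gives $\langle Aq_j,x_n-q_j\rangle\le0$ for $j\le n$. Apply Lemma 4 with $f_j=Aq_j$. By density we obtain $z\in C''$ with

$$\langle Au,z-u\rangle\le0\qquad\text{for all }u\in C. \tag{9}$$

The range of $A$ lies in a closed ball of $E^*$, which embeds uniformly into a reflexive space by (K). Two applications of Theorem 3 to $A|_C$ give a uniformly continuous extension $A'':C''\to E^*$. Moreover, for each $w\in C''$ there is a net $u_\alpha\in C$ such that

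$$\langle f,u_\alpha\rangle\to\langle f,w\rangle\quad(f\in E^*),\qquad\|Au_\alpha-A''w\|\to0. \tag{10}$$

Passing to the limit in (9), we get $\langle A''w,z-w\rangle\le0$ for all $w\in C''$.

Take $w=z+t(y-z)$ with $y\in C$, divide by $t>0$ and let $t\to0$. With $a=A''z$ we obtain $\langle a,z-y\rangle\le0$ for all $y\in C$. Now use (10) for $w=z$:

$$\sup_{y\in C}\langle Au_\alpha,u_\alpha-y\rangle\le D\|Au_\alpha-a\|+\langle a,u_\alpha-z\rangle\longrightarrow0.$$

This contradicts (8). $\square$

Thus every non-empty closed bounded convex subset of $c_0$ has (P). So does every non-empty order interval in $C(K)$ or $L_\infty$, being a translate of a solid set.

**Lemma 6.** *Let $Y$ have* (P)*. If $A:Y\to E^*$ is uniformly continuous and monotone, and $h:Y\to\mathbb R$ is convex and Lipschitz, then $\inf_YS_{A,h}=0$.*

Proof. Extend $h$ to a convex Lipschitz function on $E$. Put $m(z)=\sup_{y\in Y}[\langle Ay,z-y\rangle-h(y)]$ and $\gamma=\inf_YM_{A,h}=\inf_Y(m+h)$.

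By the sandwich theorem there is a continuous affine function $\ell$ with $\gamma-m\le\ell\le h$ on $Y$. Let $f\in E^*$ be its linear part. For all $z\in Y$,

$$\gamma\le m(z)+\ell(z)\le\sup_{y\in Y}\big[\langle Ay,z-y\rangle+\ell(z)-\ell(y)\big]=M_{A+f}(z).$$

Property (P), applied to $A+f$, gives $\gamma=0$. Now use (1). $\square$

**Remark 7.** For uniformly continuous monotone $A$, condition (2) is equivalent to exact solvability after arbitrarily small *constant* perturbations. Indeed, let $S_A(z)\le\eta^2$. The Brøndsted–Rockafellar theorem gives $v\in Y$ and $a\in E^*$ such that $\|v-z\|\le\eta$, $\|a-Az\|\le\eta$, and $v$ minimizes $a$ on $Y$. Then $v$ solves the inequality for $A-b$, where $b=Av-a$ has norm at most $\eta+\omega(\eta)$. Conversely, a solution $v$ for $A-b$ satisfies $S_A(v)\le D\|b\|$.

**4. The parametric variational principle.** Let $X$ be a paracompact Hausdorff space. For $A:X\times Y\to E^*$ consider the following assumptions:

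(H1) each $A(x,\cdot)$ is monotone and uniformly continuous;

(H2) each $A(\cdot,y)$ is continuous for the topology of uniform convergence on $Y-Y$.

Norm continuity of each $A(\cdot,y)$ implies (H2). The partition of unity argument and the iteration below follow [10] and [5]. We keep the perturbation as a convex function, so no smoothness of the norm is required.

**Lemma 8.** *Let $Y$ have* (P) *and let $A$ satisfy* (H1), (H2)*. Let the functions $h(x,\cdot):Y\to\mathbb R$ be convex and Lipschitz, and depend continuously on $x$ in the supremum norm. Then for every $\eta>0$ there is a continuous $u:X\to Y$ with*

$$M_{A(x,\cdot),h(x,\cdot)}(u(x))\le\eta\qquad\text{for all }x\in X.$$

Proof. For $z\in Y$, the set $U_z=\{x:S_{A(x,\cdot),h(x,\cdot)}(z)<\eta\}$ is open, by (H2) and the assumption on $h$. These sets cover $X$ by Lemma 6. Take a locally finite partition of unity $(\psi_j)$ with $\operatorname{supp}\psi_j\subset U_{z_j}$, and put $u=\sum_j\psi_jz_j$. The conclusion follows from (1) and the convexity of the Minty gap. $\square$

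**Theorem 9.** *Let $Y$ have* (P)*, for instance as in Theorem 5, and let $A$ satisfy* (H1), (H2)*. Then for every $\varepsilon>0$ there is a continuous $y_0:X\to Y$ with*

$$\langle A(x,y),y_0(x)-y\rangle\le\varepsilon\qquad(x\in X,\ y\in Y). \tag{11}$$

*Given any such $y_0$ and any $\lambda>0$, $p>1$, there are numbers $\mu_n>0$ with $\sum_{n\ge0}\mu_n=1$, and continuous mappings $y_n:X\to Y$ converging uniformly to a continuous $v:X\to Y$, with the following properties. Put*

$$\Delta(x,y)=\frac{\varepsilon}{\lambda^p}\sum_{n=0}^\infty\mu_n\|y-y_n(x)\|^p.$$

*Then for all $x\in X$ and $y\in Y$ we have $\|v(x)-y_0(x)\|\le\lambda$ and*

$$\langle A(x,v(x)),v(x)-y\rangle+\Delta(x,v(x))\le\Delta(x,y), \tag{12}$$

$$\langle A(x,v(x)),v(x)-y\rangle\le\varepsilon pD/\lambda. \tag{13}$$

*If the norm is Gâteaux differentiable, then $v(x)$ solves the Stampacchia inequality for $A(x,\cdot)+\nabla_y\Delta(x,\cdot)$.*

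Proof. The first assertion is Lemma 8 with $h=0$. For $q,\nu\in(0,1)$ put

$$\kappa=\frac{\nu+(1-\nu)q^2}{(1-q)(1-\nu)\big(1-(1-\nu)^p\big)}.$$

Letting $q\to0$ and then $\nu\to0$ gives $\kappa\to1/p<1$. So we can fix $q,\nu$ with $\kappa\le(1-q^{1/p})^p$.

Let $c=\varepsilon/\lambda^p$, $\mu_n=(1-q)q^n$, $\varepsilon_n=\varepsilon q^{2n}$ and

$$h_n(x,y)=c\sum_{k<n}\mu_k\|y-y_k(x)\|^p.$$

By Lemma 8, choose inductively continuous $y_n:X\to Y$ with

$$\langle A(x,y),y_n(x)-y\rangle+h_n(x,y_n(x))-h_n(x,y)\le\varepsilon_n\qquad(x\in X,\ y\in Y). \tag{14}$$

For $n=0$ this is (11).

Fix $x$, and put $\delta_n=\|y_{n+1}(x)-y_n(x)\|$ and $y=\nu y_n(x)+(1-\nu)y_{n+1}(x)$. Add $\nu$ times (14) for $n$ to $1-\nu$ times (14) for $n+1$. The terms with $A$ cancel, and the terms with $h_n$ have a non-negative sum by convexity. We obtain

$$c\mu_n(1-\nu)\big(1-(1-\nu)^p\big)\delta_n^p\le\nu\varepsilon_n+(1-\nu)\varepsilon_{n+1}.$$

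Hence $\delta_n\le\lambda q^{n/p}(1-q^{1/p})$. So $y_n$ converges uniformly to a continuous $v$, and $\|v(x)-y_n(x)\|\le\lambda$ for all $n$.

Since $h_n\to\Delta$ uniformly, (14) gives $M_{A(x,\cdot),\Delta(x,\cdot)}(v(x))=0$. Then (12) follows from (1).

Replace $y$ in (12) by $v(x)+t(y-v(x))$ and let $t\to0$. This bounds $\langle A(x,v(x)),v(x)-y\rangle$ by the directional derivative of $\Delta(x,\cdot)$ at $v(x)$ in the direction $y-v(x)$. That derivative is at most $cp\lambda^{p-1}D$. This proves (13) and the last assertion. $\square$

In [10] the mappings $A(\cdot,y)$ are only assumed to be weak\*-continuous. We now determine when this suffices.

**Theorem 10.** *Let $E$ satisfy* (K)*. The following are equivalent.*

(i) *$Y$ is limited.*

(ii) *The conclusions of Theorem 9 hold whenever $X$ is metrizable, $A$ satisfies* (H1)*, and each $A(\cdot,y)$ is weak\*-continuous.*

(iii) *For every weak\*-continuous $a:[0,1]\to E^*$ and every $\eta>0$ there is a continuous $u:[0,1]\to Y$ with $\langle a(x),u(x)-y\rangle\le\eta$ for all $x\in[0,1]$ and $y\in Y$.*

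*The implications* (ii)$\Rightarrow$(iii)$\Rightarrow$(i) *hold in every Banach space. For $E=\ell_\infty$ and $E=L_\infty[0,1]$, the three conditions hold exactly when $Y$ contains no $\ell_1$-sequence.*

Proof. (i)$\Rightarrow$(ii). A limited set contains no $\ell_1$-sequence, so $Y$ has (P) by Theorem 5. On a metrizable space continuity can be tested on sequences, so (H2) follows from (i).

(ii)$\Rightarrow$(iii). The mapping $a$ is bounded, by the uniform boundedness principle. Hence for $A(x,y)=a(x)$ a constant $y_0$ satisfies (11) with some $\varepsilon$. Use (13) with $\lambda$ large.

(iii)$\Rightarrow$(i). Let $(f_n)$ be weak\*-null. Put $a(0)=0$ and $a(1/n)=f_n$, and interpolate affinely. Then $a$ is weak\*-continuous. Take $u$ from (iii). Since $u(1/n)\to u(0)$ in norm, $\langle f_n,u(1/n)\rangle\to0$. Thus $\liminf_n\inf_Yf_n\ge-\eta$ for every $\eta>0$. The same holds for $(-f_n)$, so $f_n\to0$ uniformly on $Y$.

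Finally, $\ell_\infty$ and $L_\infty[0,1]$ have the Grothendieck and Dunford–Pettis properties [8]. So weak\*-null sequences in their duals are weakly null, and therefore tend to zero uniformly on every bounded set without $\ell_1$-sequences. $\square$

**Remark 11.** The ball of $\ell_2$ is weakly compact but not limited. The proof above therefore shows that Lemma 1 and Theorem 2 of [10] fail for it as stated. The gap is in the proof that the sets $S_z$ of [10] are open: the auxiliary point $y_0$ used there depends on $n$. On the other hand, $B_{c_0}\subset\ell_\infty$ satisfies (ii), although it is not weakly compact.

**5. Application to operators of type (D).** A maximal monotone operator $A:E\to E^*$ is of *type* (D) [11] if every pair $(z^{**},z^*)\in E^{**}\times E^*$ satisfying $\langle Ax-z^*,x-z^{**}\rangle\ge0$ for all $x$ is the weak\*$\times$norm limit of a bounded net from the graph of $A$.

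We use the following criterion. A monotone operator with closed graph is maximal monotone of type (D) if it is *quasidense*, that is, if for all $(x,x^*)\in E\times E^*$

$$\inf_{z\in E}\Big[\tfrac12\|z-x\|^2+\tfrac12\|Az-x^*\|^2+\langle Az-x^*,z-x\rangle\Big]=0.$$

See [22, Theorems 2.2 and 8.3] together with [3].

**Corollary 12.** *Let $E$ be a $C^*$-algebra, or a Banach lattice without a complemented copy of $\ell_1$. Then every monotone $A:E\to E^*$ which is uniformly continuous on bounded sets is maximal monotone of type* (D).

Proof. After a translation it suffices to check quasidensity at $(0,0)$. Let $0<\eta\le1$ and $r>0$. By Theorem 5 and Lemma 6 there is $z\in rB_E$ with

$$\langle Az,z-y\rangle+\tfrac12\|z\|^2-\tfrac12\|y\|^2\le\eta\qquad(\|y\|\le r).$$

Taking $y=0$ and using monotonicity, we get $\frac12\|z\|^2-\|A0\|\,\|z\|\le1$. So $\|z\|$, and hence $\|Az\|$, is bounded independently of $r$ and $\eta$. Choose $r$ above the bound for $\|Az\|$. The supremum over $y$ then gives

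$$\langle Az,z\rangle+\tfrac12\|z\|^2+\tfrac12\|Az\|^2\le\eta.\qquad\square$$

**6. Sharpness of the assumptions.** The first obstruction is Gossez's skew operator [12]; see also [2].

**Proposition 13.** (i) *The closed convex hull of an $\ell_1$-sequence fails* (P)*. Hence, if $E$ satisfies* (K)*, all non-empty closed convex subsets of $Y$ have* (P) *if and only if $Y$ contains no $\ell_1$-sequence.*

(ii) *If $E$ contains a complemented copy of $\ell_1$, then $B_E$ fails* (P)*, and some continuous affine monotone operator on $E$ is not of type* (D)*. Hence the unit ball of a Banach lattice has* (P) *if and only if the lattice contains no such copy.*

Proof. (i) Let $(e_n)$ be an $\ell_1$-sequence. By the Hahn–Banach theorem there is a bounded sequence $g_m\in E^*$ with $g_m(e_n)=\operatorname{sign}(m-n)$. On the closed convex hull define $A(\sum t_me_m)=\sum t_mg_m$. This operator is Lipschitz, and $\langle Ax,y\rangle=-\langle Ay,x\rangle$, so it is monotone. For every $z$ in the hull, $\langle Ae_m,z-e_m\rangle\to1$. Thus $M_A\ge1$.

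(ii) Choose $e_n\in B_E$ and biorthogonal functionals $\pi_n$ with $\sum_n|\pi_n(x)|\le\mathrm{const}\cdot\|x\|$. Put

$$\langle Ax,y\rangle=\sum_{m,n}\operatorname{sign}(m-n)\pi_m(x)\pi_n(y)-\sum_n\pi_n(y).$$

The linear part of $A$ is skew, and $\langle Ax,x-e_m\rangle=\langle Ae_m,x-e_m\rangle\to1$ for every $x\in E$. So $M_A\ge1$ on $B_E$. For a weak\* cluster point $z^{**}$ of $(e_m)$ we get $\langle Ax,x-z^{**}\rangle=1$ for all $x$. Hence $(z^{**},0)$ violates the definition of type (D).

The remaining implications in (i) and (ii) follow from Theorem 5. $\square$

Let $J$ be the James space. It consists of those $x\in c_0$ for which

$$\|x\|_J=\sup_{p_1<\dots<p_k}\Big(\sum_i|x_{p_{i+1}}-x_{p_i}|^2\Big)^{1/2}$$

is finite, and it contains no $\ell_1$-sequence. One operator shows that, in case (a) of Theorem 5, neither the uniformity of the continuity nor condition (K) can be omitted.

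**Proposition 14.** *There is a continuous monotone $A:B_{c_0}\to\ell_1$ with $M_A\ge1/2$. Its restriction $A:B_J\to J^*$ is uniformly continuous and satisfies $M_A\ge1/2$ on $B_J$.*

Proof. Let $f:[0,\infty)\to\ell_1$ be piecewise affine with $f(0)=0$ and $f(n)=e_n^*$. For $x\in B_{c_0}$, let $\xi_x$ be piecewise affine with $\xi_x(0)=1$ and $\xi_x(n)=x_n$. Put

$$x_*(s)=\min_{[0,s]}\xi_x,\qquad Ax=\int_0^\infty f(s)\,dx_*(s).$$

The measure $dx_*$ is non-positive, has total variation at most $2$, and is carried by $\{\xi_x=x_*\}$. Also $\xi_x\ge x_*$ and $\langle f(s),x-y\rangle=\xi_x(s)-\xi_y(s)$. As in Skorokhod's reflection problem,

$$\langle Ax-Ay,x-y\rangle=\int(\xi_x-\xi_y)\,d(x_*-y_*)\ge\int(x_*-y_*)\,d(x_*-y_*)=\tfrac12\big(x_*(\infty)-y_*(\infty)\big)^2.$$

So $A$ is monotone.

The coordinates $(Ax)_n=\int_n^{n+1}x_*-\int_{n-1}^nx_*$ are non-positive and continuous in $x$. Their sum $x_*(\infty)-\int_0^1x_*$ is continuous too. Hence $A$ is continuous into $\ell_1$.

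The vectors $s_m=e_1+\dots+e_m$ lie in both balls, and $As_m=-\frac12(e_m^*+e_{m+1}^*)$. Therefore $\langle As_m,z-s_m\rangle\to\frac12$ for every $z\in c_0$. This gives both lower bounds.

Finally, let $w\in B_J$, $w_0=0$ and $\eta>0$. Define $\tilde w$ by starting at $\tilde w_0=0$ and resetting $\tilde w_n=w_n$ only when $|w_n-\tilde w_{n-1}|>\eta$; otherwise put $\tilde w_n=\tilde w_{n-1}$. Then $\|w-\tilde w\|_\infty\le\eta$ and $\|\tilde w\|_\infty\le1$. The squares of the jumps of $\tilde w$ sum to at most $2$, so its total variation is at most $2/\eta$. Integration by parts gives

$$|\langle Ax-Ay,w\rangle|\le4\eta+(1+2/\eta)\|x-y\|_\infty.$$

Since $\|\cdot\|_\infty\le\|\cdot\|_J$, the operator $A:B_J\to J^*$ is uniformly continuous. $\square$

We have not characterized (P) in arbitrary Banach spaces, and we leave two natural cases open.

**Open question.** *Does every closed convex limited set have* (P)*, without condition* (K)*? Does the unit ball of every space with Pełczyński's property* (V) *have* (P)*?*
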